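# Two bandwidths are necessary and sufficient for a finite-arm discrete kernel estimator to dominate the empirical frequencies at second order

Claude

*Autonomous unpublished manuscript*

*Deux fenêtres sont nécessaires et suffisantes pour qu'un estimateur à noyau discret à bras finis domine les fréquences empiriques au second ordre*

**Abstract.** We estimate a probability mass function (p.m.f.) on $\mathbb Z$ with a translation-invariant kernel that has finite arms and is linear to first order in its bandwidths. We ask whether data-driven bandwidths can make the squared error risk, at order $n^{-2}$, nowhere larger than that of the empirical frequencies and smaller on an open set. With one bandwidth this is impossible: a small worst-case loss $L$ allows a gain of order at most $\sqrt L$ throughout a given open set, and this order is sharp. With two linearly independent smoothing directions it is always possible, in particular for every generalized triangular kernel with two nonzero arms. The gain is obtained near certain two- or three-point distributions.

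**Résumé.** On considère sur $\mathbb Z$ des noyaux invariants par translation, à bras finis et linéaires au premier ordre en leurs fenêtres. Aucun choix d'une seule fenêtre ne permet de dominer les fréquences empiriques à l'ordre $n^{-2}$ : une petite perte maximale $L$ n'autorise sur un ouvert donné qu'un gain d'ordre au plus $\sqrt L$, et cet ordre est optimal. Deux directions de lissage linéairement indépendantes suffisent toujours. Le gain est obtenu près de certaines lois à deux ou trois points.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations whose p.m.f. $f$ belongs to the set $\mathcal P$ of all p.m.f.s on $\mathbb Z$, endowed with the $\ell^1$ topology. We compare the empirical frequency estimator $\bar f_n$ with

$$\widetilde f_n(x)=\frac1n\sum_{j=1}^n k_h(X_j-x),\qquad x\in\mathbb Z,\tag{1}$$

where $k_h$ is a p.m.f. depending on $q$ bandwidths $h=(h_1,\dots,h_q)$. A *rule* chooses $h=\widehat h$ from the sample for each $n$, possibly with randomization. Writing $\|\cdot\|$ for the $\ell^2$ norm, we define its excess risk and its worst-case loss by

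$$\Delta_n(f)=n^2\big\{\mathbb E\|\widetilde f_n-f\|^2-\mathbb E\|\bar f_n-f\|^2\big\},\qquad L=\limsup_{n\to\infty}\,\sup_{f\in\mathcal P}\Delta_n(f).$$

Point masses show that $\sup_f\Delta_n(f)\ge0$. Since $\Delta_n$ is continuous, the supremum is the same over everywhere positive p.m.f.s. We say that the rule *dominates* if $L=0$ and $\limsup_n\Delta_n(f)<0$ for all $f$ in a nonempty open set.

Kernel smoothing of discrete data goes back to Aitchison and Aitken [1]. Particular bandwidth choices were studied by Hall [10] and Grund [9] for categorical data, and by Kokonendji and Senga Kiessé [12] for counts. Senga Kiessé [14] obtained an approximately optimal bandwidth of order $1/n$ and applied triangular kernels with one and with two bandwidths. In his simulations the kernel estimator is more accurate than $\bar f_n$. At a fixed sample size such an advantage cannot hold for all $f$, because $\bar f_n$ is admissible on every finite support (Alam [2]). This leaves open what happens at order $n^{-2}$, where a bandwidth of order $1/n$ acts. Second-order admissibility theory (Ghosh and Sinha [8], DasGupta and Ghosh [6]) allows general bias corrections, whereas a bandwidth rule controls only $q$ nonnegative numbers.

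This note shows that, under hypotheses K1 and K2 below, **a dominating rule exists if and only if $q\ge2$**. For $q=1$ it also gives the sharp order of the gain that a small loss can buy. One might expect the threshold to be three, as in Stein [16], since two fixed directions give no improvement on a normal mean. Here the two directions vary with $f$, and together they can produce a three-dimensional effect.

The lower bound uses Blyth's method [4] and Brown's link between admissibility and recurrence [5]. The construction amounts to a one-sided Hardy inequality for two vector fields; the Hardy inequality on the Heisenberg group [7] is a known two-field analogue. We also borrow correctors from homogenization [3] and feedback stabilization from control theory [15].

## 2. Discrete associated kernels

Let $\delta_x$ be the point mass at $x$, and write $|h|=\sum_i|h_i|$. We assume that the p.m.f.s $k_h$, $h\in[0,\infty)^q$, are supported in a fixed set $\{-a,\dots,a\}$ and satisfy

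$$\text{K1}:\quad k_h=\delta_0+\sum_{i=1}^qA_ih_i(p_i-\delta_0)+O(|h|^2)\quad\text{as }h\to0,$$

$$\text{K2}:\quad 1-k_h(0)\ge c\min(1,|h|).$$

Here $A_i>0$, and $p_1,\dots,p_q$ are linearly independent p.m.f.s vanishing at $0$. Hypothesis K1 is a version of H1′ in [14]. Throughout, $c$ and $C$ are positive constants that may change from line to line. Put

$$P_if(x)=\sum_jp_i(j)f(x+j),\qquad D_i=I-P_i.$$

The construction for $q\ge2$ needs an algebraic property of the pair $p_1,p_2$. For $0<u<1$, let $p^u=(1-u)p_1+up_2$, and define $P^u$ and $D^u$ accordingly. Given a finite set $H\subset\mathbb Z$, let $g^u$ be the function supported on $H$ such that

$$v^u:=D^ug^u\quad\text{equals }1\text{ on }H.$$

It is the mean exit time from $H$ of the random walk with step law $p^u$, so it is positive on $H$ and rational in $u$.

Let $M^u$ be the matrix of $\zeta\mapsto D^u(g^u\zeta)$ on $\mathbb R^H$. Its rows sum to $1$ and its off-diagonal entries are nonpositive. By Gershgorin's theorem, its eigenvalues have real part at least $1$. We often omit $u$, and a dot denotes $d/du$. Differentiating $Dg=1$ gives

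$$M(\dot g/g)=\dot Pg\quad\text{on }H.\tag{2}$$

**Proposition 2.1.** *If $q\ge2$, there is a set $H$ of two or three integers such that:*

*(i) for all but finitely many $u$, the vectors $\mathbf 1$, $\dot g/g$ and $M(\dot g/g)$ span $\mathbb R^H$;*

*(ii) the vectors $v^u$, $0<u<1$, span a space of dimension at least three.*

**Proof.** By rationality, it is enough to check (i) at one value of $u$. Property (ii) says that three of the functions $u\mapsto v^u(x)$ are linearly independent. In this proof, $a$ is the largest integer with $p(a)+p(-a)>0$.

Call a lag $j\ge1$ *active* if $p(j)$ or $p(-j)$ depends on $u$. An active lag is *one-sided* if one of these two functions vanishes identically. It is *balanced* if $\{1+p(j)\}/\{1+p(-j)\}$ is constant.

*Case 1: some active lag $j$ is neither one-sided nor balanced.* Take $H=\{0,j,j+2a+1\}$, and set $\alpha=p(j)$, $\alpha'=p(-j)$ and $R=1-\alpha\alpha'$. The polynomial $R$ is nonconstant, and

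$$(g_1,g_2,g_3)=\big((1+\alpha)/R,\ (1+\alpha')/R,\ 1\big).$$

The rows $(1,-1,0)$ and $(\alpha'g_1,\alpha g_2,-\alpha'g_1-\alpha g_2)$ annihilate $\mathbf 1$. They are left eigenvectors of $M$ with the distinct eigenvalues $1+\alpha g_2+\alpha'g_1$ and $1$. Since $\alpha\alpha'=(1-1/g_1)(1-1/g_2)$, their values on $\dot g/g$ are

$$\frac d{du}\log\frac{1+\alpha}{1+\alpha'}\qquad\text{and}\qquad g_1g_2\frac d{du}(\alpha\alpha').\tag{3}$$

Property (i) holds wherever both are nonzero, and neither vanishes identically.

The coordinates of $v$ within distance $a$ of the third point span the affine functions of $u$. The remaining part of $v$ is $R^{-1}D\{(1+\alpha)\delta_0+(1+\alpha')\delta_j\}$. At a complex root of $R$, the sequence in braces is nonzero, because $j$ is not balanced. A convolution of two nonzero finitely supported sequences is nonzero. Hence some coordinate of $v$ has a pole, which proves (ii).

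*Case 2: there are two one-sided active lags.* Take one of them and give it a sign, so that $p(-j)\equiv0$ and $\xi=1+p(j)$ is nonconstant. For $H=\{0,j\}$ we have $g=\xi\delta_0+\delta_j$, and (i) follows.

On generating functions, $D_i$ is multiplication by a Laurent polynomial $d_i(z)$. Then $D$ is multiplication by $m_0+\xi m_1$, where $m_0,m_1$ is a basis of the span of $d_1,d_2$. The generating function of $v$ is

$$z^jm_0+\xi(m_0+z^jm_1)+\xi^2m_1.$$

If (ii) fails, there is a nontrivial relation $(\lambda_0z^j+\lambda_1)m_0+(\lambda_1z^j+\lambda_2)m_1=0$. The nonconstant rational function $m_0/m_1$, and hence $d_1/d_2$, then has degree $|j|$. This cannot happen for both lags.

*Case 3: all active lags are balanced, except possibly one, which is one-sided.* Each active lag is now either rising, meaning $\dot p(j),\dot p(-j)\ge0$, or falling. Both directions occur, since $\sum_j\dot p(j)=0$ and $\dot p\ne0$.

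If there is a balanced active lag $k$ such that lag $a$ is inactive or has the opposite direction, take this $k$ and $m=a$. Otherwise $a$ is active and the only lag of opposite direction is one-sided, so $a$ is balanced. In that case take $k=a$ and let $m$ be the one-sided lag. After reflecting $\mathbb Z$ if necessary, $p(m)>0$. Put

$$H=\{0,k,k+m\},\qquad \alpha=p(k),\quad\alpha'=p(-k),\quad\beta=p(m),\quad\beta'=p(-m).$$

Then $k+m>a$, and either $m=a$ or $\beta'\equiv0$. With $R=1-\alpha\alpha'-\beta\beta'$, the vector $G=Rg$ has entries

$$G_1=1+\alpha+\beta(\alpha-\beta'),\qquad G_2=1+\alpha'+\beta,\qquad G_3=1-\alpha\alpha'+\beta'(1+\alpha').$$

As $k$ is balanced, there is a real $u_0$ at which $\alpha=\alpha'=-1$. Moving from $(0,1)$ to $u_0$ does not decrease $\beta$ or $\beta'$. At $u_0$ we therefore have $\beta>0$, $\beta'\ge0$ and

$$G=(-\beta(1+\beta'),\ \beta,\ 0).$$

In $\det(\mathbf 1,\dot G/G,\dot PG)$, only the entry $\dot G_3/G_3$ has a pole at $u_0$. Up to sign, its cofactor there is

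$$\dot\alpha G_2-\dot\alpha'G_1-\dot\beta G_3=\beta\{\dot\alpha+\dot\alpha'(1+\beta')\}\ne0.$$

The determinant is thus not identically zero, and (2) gives (i).

Among the coordinates of $-Rv$ are $\beta G_1$, at $-m$, and $\alpha'G_3$, at $2k+m$. If $\beta'\equiv0$, the coordinate at $0$ is $-G_3$. Otherwise $m=a$, and the coordinate at $k+2m$ is $\beta'G_3$, where $\beta'$ is not proportional to $\alpha'$. In both cases we have two independent functions vanishing at $u_0$, while $\beta G_1$ does not vanish there. This proves (ii). $\square$

**Example.** The generalized triangular kernel of Kokonendji and Zocchi [13], with arms $a_1,a_2\ge1$, has unnormalized weight $1$ at $0$. At distance $1\le j\le a_i$ on side $i$, its weight is $1-\{j/(a_i+1)\}^{h_i}$. It satisfies K1 and K2 with $q=2$, and $p_i$ is proportional to $\log\{(a_i+1)/j\}$ on side $i$. Lag $1$ falls under Case 1. The symmetric triangular kernel, for which $a_1=a_2$ and $h_1=h_2$, satisfies K1 and K2 with $q=1$.

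## 3. Nonparametric kernel estimator

With $S_n=n(\widetilde f_n-\bar f_n)$, the excess risk is

$$\Delta_n(f)=\mathbb E\|S_n\|^2+2\,\mathbb E\langle n(\bar f_n-f),S_n\rangle.\tag{4}$$

We have $0<\langle f,D_if\rangle\le\|f\|^2$, where positivity follows from $\langle f,D_if\rangle=\frac12\sum_jp_i(j)\|f-f(\cdot+j)\|^2$. Put

$$T_i(f)=1-\langle f,D_if\rangle\ge1-\|f\|^2.$$

For a finite set $F$, let $E_F$ be the space of zero-sum sequences supported on $F$, and let $\Pi_F$ be the orthogonal projection onto it. The p.m.f.s with support $F$ are $f_s(x)=e^{s(x)}/\sum_{y\in F}e^{s(y)}$, $x\in F$, where $s\in E_F$. We use the bounded smooth vector fields

$$Y_i(s)=\Pi_FD_if_s,$$

which are replicator fields [11] in logarithmic coordinates. The derivative of $f_s$ is $\operatorname{diag}(f_s)-f_sf_s^{\top}$, so taking a trace gives

$$\operatorname{div}Y_i(s)=T_i(f_s).\tag{5}$$

### 3.1. Lower bounds for all rules

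Let $\Omega$ be the open set of p.m.f.s whose largest value exceeds twice the second largest.

**Theorem 3.1.** *Assume K1 and K2, and let $U\subset\mathcal P$ be nonempty and open. Suppose that $q=1$, or that $q=2$ and $U\subset\Omega$. There are a constant $C$ and a probability $\pi$ on $U$, carried by nondegenerate p.m.f.s with a common finite support, such that every rule with $L\le1$ satisfies*

$$\limsup_{n\to\infty}\int\Big\{\tfrac12\mathbb E\|S_n\|^2-\Delta_n(f)\Big\}\,d\pi(f)\le\begin{cases}C\sqrt L,&q=1,\\ C/\log(e/L),&q=2.\end{cases}$$

*The right side is $0$ when $L=0$. In particular, no rule dominates when $q=1$.*

**Proof.** *Step 1: a Bayes inequality.* Let $F$ be finite, and let $\phi\ge0$ be Lipschitz with compact support in $E_F$. The score of the sample with respect to $s$ is $n(\bar f_n-f_s)$. Integration by parts in (4) gives

$$\int\phi^2\big\{\Delta_n-\tfrac12\mathbb E\|S_n\|^2\big\}ds=\int\mathbb E\big[\tfrac12\phi^2\|S_n\|^2-4\phi\langle\nabla\phi,S_n\rangle\big]ds.\tag{6}$$

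The bracket is at least $-8\|\nabla\phi\|^2$.

By compactness, there is $c_F>0$ such that $\|(I-P)f\|\ge c_F$ whenever $f$ is a p.m.f. on $F$ and $P$ comes from a p.m.f. on $\{-a,\dots,a\}\setminus\{0\}$. Hence $\|S_n\|\ge c_Fn\{1-k_{\widehat h}(0)\}$.

Fix $s$ at which $\phi$ is positive and differentiable. The bracket in (6) can be negative only if $\|S_n\|\le8\|\nabla\phi\|/\phi$. For large $n$, K2 then forces $|\widehat h|=O(1/n)$. By K1,

$$S_n=-\sum_i\gamma_iD_if_s+O(\|\bar f_n-f_s\|+1/n),\qquad\gamma_i=nA_i\widehat h_i\ge0.$$

Up to an error of the same order, the bracket is then at least

$$\tfrac12c_F^2\phi^2|\gamma|^2+4\phi\sum_i\gamma_iY_i\phi\ \ge\ -8c_F^{-2}\sum_i(Y_i\phi)_-^2,$$

where $(\cdot)_-$ denotes the negative part. Write $L_n=\sup_f\Delta_n(f)$ and $\mathcal E(\phi)=\int\sum_i(Y_i\phi)_-^2ds$. Fatou's lemma yields

$$\limsup_n\int\phi^2\big\{L_n-\Delta_n+\tfrac12\mathbb E\|S_n\|^2\big\}ds\le L\int\phi^2ds+C\mathcal E(\phi).\tag{7}$$

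The integrand on the left is nonnegative.

*Step 2: test functions in $\Omega$.* Suppose that $f_{s^\circ}\in\Omega$ has mode $x_0$, and that the vectors $e_i=\Pi_FD_i\delta_{x_0}$ are linearly independent. Put $\sigma(s)=\max_{x\ne x_0}f_s(x)/f_s(x_0)$, and fix $\sigma(s^\circ)<\sigma_0<1/2$. On $\{\sigma<\sigma_0\}$, for $x\in F\setminus\{x_0\}$,

$$Y_i\log\frac{f_s(x_0)}{f_s(x)}=D_if_s(x_0)-D_if_s(x)\ge\frac{1-2\sigma_0}{\#F}.$$

On this set we thus have $Y_i\sigma\le-c\sigma$ almost everywhere. We also have $Y_i=e_i+O(\sigma)$.

Write $s=s^\circ+\sum_iz_ie_i+w$, with $w$ orthogonal to the $e_i$, so that $Y_iw=O(\sigma)$. For a compactly supported Lipschitz function $\lambda\ge0$ on $\mathbb R^q$, take

$$\phi=(\sigma_0-\sigma)_+\,(m-m\sigma-\|w\|)_+\,\lambda(z).$$

If the constant $m$ is large, the first two factors are nondecreasing along every $Y_i$ on $\{\sigma<\sigma_0\}$. They are bounded, and they confine $w$ to a ball. Therefore

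$$\int\phi^2ds\le C\int\lambda^2dz,\qquad\mathcal E(\phi)\le C\int\|\nabla\lambda\|^2dz.\tag{8}$$

*Step 3: the case $q=2$.* Choose $f_{s^\circ}\in U$ with finite support $F$ containing all points within distance $a$ of its mode. Then the vectors $e_i=D_i\delta_{x_0}$ are independent. Take

$$\lambda(z)=\min\{1,(1-\log\|z\|/\log R)_+\}.$$

The right side of (7) is at most $C(LR^2+1/\log R)$. Moreover $\phi\ge c$ on a small ball about $s^\circ$, independent of $R$, on which $f_s\in U$. Let $\pi$ be the image of the uniform law on this ball. Taking $R=(e/L)^{1/4}$, or $R\to\infty$ if $L=0$, proves the bound.

*Step 4: the case $q=1$.* Choose $F$ with $\#F\ge2$ and an open ball $B_0\subset E_F$ on which $f_s\in U$. Let $\Phi_\tau$ be the flow of $Y_1$.

Outside $\Omega$ we have $\max f\le2/3$, so $T_1\ge1/3$. If no orbit from $B_0$ reached $\Omega$, then by (5) the volume of $\Phi_\tau(B_0)$ would grow at least like $e^{\tau/3}$. This is impossible, since $Y_1$ is bounded and the volume can grow only polynomially. Hence $s^\circ=\Phi_\tau(s')$ satisfies $f_{s^\circ}\in\Omega$ for some $s'\in B_0$ and $\tau\ge0$.

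Here $e_1\ne0$, because $D_1\delta_{x_0}$ equals $1$ at $x_0$ and is nonpositive elsewhere. Apply Step 2 with $\lambda(z)=(1-|z|/R)_+$, $R\ge1$. The function $\phi\circ\Phi_\tau$ also satisfies (8), since $Y_1(\phi\circ\Phi_\tau)=(Y_1\phi)\circ\Phi_\tau$ and the Jacobian of $\Phi_\tau$ is at least $1$. It is bounded below on a small ball about $s'$, uniformly in $R$, and this ball defines $\pi$.

The right side of (7) is now at most $C(LR+1/R)$. Take $R=L^{-1/2}$, or $R\to\infty$ if $L=0$.

Finally, suppose $L=0$. The functions $\Delta_n$ are uniformly bounded above, so Fatou's lemma gives $\int\limsup_n\Delta_n\,d\pi\ge0$. For $q=1$ the set $U$ is arbitrary, so the rule does not dominate. $\square$

### 3.2. Risk of smooth rules

Let $F$ be finite and $\mathcal V=\{v\in[0,1]^F:\sum_xv_x\le1\}$. Call $\gamma:\mathcal V\to[0,\infty)^q$ *regular* if:

- it is continuous, and is $C^1$ where all coordinates are positive;
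- each $\gamma^x=v_x\,\partial\gamma/\partial v_x$ extends continuously to $\mathcal V$ and vanishes on $\{v_x=0\}$.

We regard $\gamma$ as a function of $f$ through $v=f|_F$. Define

$$c_i(x)=D_if(x)-\langle f,D_if\rangle,\qquad Z_i=\sum_{x\in F}c_i(x)\,v_x\frac{\partial}{\partial v_x},\qquad\mathcal A\gamma=\sum_i(T_i\gamma_i+Z_i\gamma_i).$$

**Proposition 3.2.** *Assume K1 and let $\gamma$ be regular. The rule*

$$\widehat h_i=\frac{\gamma_i(\widehat v)}{nA_i},\qquad\widehat v_x=\frac{n\bar f_n(x)+1}{n+\#F},\tag{9}$$

*satisfies, uniformly on $\mathcal P$,*

$$\Delta_n(f)\longrightarrow\Delta(f):=\Big\|\sum_i\gamma_iD_if\Big\|^2-2\mathcal A\gamma\ \le\ 4|\gamma|^2-2\mathcal A\gamma.\tag{10}$$

**Proof.** All estimates below are uniform in $f$. Put $\xi=\bar f_n-f$ and $\widehat\gamma=\gamma(\widehat v)$. We have $\mathbb E\|\xi\|^4=O(n^{-2})$, and $\widehat\gamma\to\gamma(f)$ in $L^2$ by uniform continuity. By K1, $S_n=-\sum_i\widehat\gamma_iD_i\bar f_n+O(1/n)$.

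The first term of (4) therefore converges to the squared norm in (10). The second term is

$$-2\sum_i\mathbb E\big[\widehat\gamma_i\,n\langle\xi,D_i\xi\rangle+\widehat\gamma_i\,n\langle\xi,D_if\rangle\big]+O(n^{-1/2}).$$

The variable $n\langle\xi,D_i\xi\rangle$ has mean $T_i$ and is bounded in $L^2$. Its contribution to the expectation is thus $T_i\gamma_i+o(1)$.

Next, $n\langle\xi,D_if\rangle=\sum_jc_i(X_j)$ is a sum of centered variables. Use exchangeability, subtract the value of $\widehat\gamma_i$ obtained by omitting the count of $X_n$, and apply the mean value theorem in $\log v_x$. This gives

$$\mathbb E[\widehat\gamma_i\,n\langle\xi,D_if\rangle]=\sum_{x\in F}c_i(x)\,\mathbb E[W_x\gamma_i^x(\widetilde v)],\qquad W_x=nf(x)\log\Big(1+\frac1{N_x+1}\Big).$$

Here $N_x$ is binomial with parameters $(n-1,f(x))$, and the intermediate point $\widetilde v$ is within $O(1/n)$ of $\widehat v$.

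From $\mathbb E[\{(N_x+1)(N_x+2)\}^{-1}]\le\{nf(x)\}^{-2}$ we get $\mathbb EW_x^2\le2$. So $\gamma_i^x(\widetilde v)$ may be replaced by $\gamma_i^x(f)$, with error $o(1)$. Where $f(x)\ge n^{-1/2}$, we have $W_x\to1$ in probability and hence in mean. Where $f(x)<n^{-1/2}$, we have $\gamma_i^x(f)=o(1)$. The sum is therefore $Z_i\gamma_i+o(1)$.

The inequality in (10) follows from $\|D_if\|\le2$. $\square$

For $q=1$, the constant $\gamma=\sqrt{L_0}/2$ gives

$$\Delta(f)\le L_0-\sqrt{L_0}\,(1-\|f\|^2).$$

This rule has $L\le L_0$. For small $L_0$, it gains at least $c\sqrt{L_0}$ on any set $U$ with $\sup_U\|f\|<1$. The order $\sqrt L$ in Theorem 3.1 is therefore sharp, and a deterministic bandwidth attains it.

### 3.3. A dominating rule with two bandwidths

Let $q\ge2$ and set $h_i=0$ for $i>2$. Take $H$ from Proposition 2.1, and fix $u^*$ at which (i) holds. We use the fields $Y_1,Y_2$ on $E_H$, and put $Y^u=(1-u)Y_1+uY_2$. This field vanishes at the point $s^u$ for which $f_{s^u}$ is proportional to $g^u$. Write $s^*=s^{u^*}$ and $f^*=f_{s^*}$. For $\Gamma:E_H\to\mathbb R^2$, let

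$$\mathcal A_0\Gamma=\operatorname{div}(\Gamma_1Y_1+\Gamma_2Y_2).$$

**Lemma 3.3.** *(a) There are a positive definite quadratic form $Q$ in $s-s^*$ and an affine map $\mu$, taking $B=\{Q<1\}$ into $(0,1)^2$, such that $\sum_i\mu_iY_iQ\le-cQ$ on $B$.*

*(b) For $u$ near $u^*$, there are smooth $\Gamma\ge0$ with $\mathcal A_0\Gamma=0$ and both components positive at $s^u$. They can be chosen with support arbitrarily close to $s^u$ and with $\int\Gamma\,ds$ arbitrarily close to $(1-u,u)$.*

*(c) If $O$ is a sufficiently small open cube centered at $s^*$, every $\varphi\in C_c^\infty(O)$ with zero integral equals $\mathcal A_0\Psi$ for some $\Psi\in C_c^\infty(O)^2$.*

**Proof.** Let $\mathsf M$ be the derivative of $Y^u$ at $s^u$, and let $\mathsf b=(Y_2-Y_1)(s^u)$. Identify $E_H$ with $\mathbb R^H$ modulo constants. Then $\mathsf M=M^u/\sum_xg^u(x)$, and $\mathsf b=-\mathsf M(\dot g/g)$ by (2). The eigenvalues of $\mathsf M$ thus have positive real part. By Proposition 2.1(i), the vectors $\mathsf b$ and $\mathsf M\mathsf b$ span $E_H$ for $u$ near $u^*$.

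(a) The pole-shifting theorem [15] states that, if the vectors $\mathsf M^j\mathsf b$ span the space, then $\mathsf M+\mathsf b\ell$ can be given any real monic characteristic polynomial by choosing the linear form $\ell$. At $u=u^*$, place all its eigenvalues at $-1$. Take $\mu_2=u^*+\ell(s-s^*)$ and $\mu_1=1-\mu_2$. A quadratic Lyapunov function $Q$ of this stable matrix satisfies the required inequality near $s^*$. Multiplying $Q$ by a large constant makes $B$ small enough.

(b) For $w\in\mathbb R^3$, put $u_w(\tau)=u+w_0+w_1\cos\tau+w_2\sin\tau$. The matrix $e^{2\pi\mathsf M}-I$ is invertible. By the implicit function theorem, for small $w$ the equation $ds/d\tau=Y^{u_w(\tau)}(s)$ has a unique $2\pi$-periodic solution near $s^u$. Its initial value $\Sigma(w)$ is smooth in $w$.

The complexified range of $\Sigma'(0)$ contains $\mathsf M^{-1}\mathsf b$ and $(\mathrm iI-\mathsf M)^{-1}\mathsf b$. Multiplying both by $\mathsf M(\mathrm iI-\mathsf M)$ shows that they span the complexified space. Hence $\Sigma$ is a submersion near $0$.

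Let $\vartheta$ be a smooth radial probability density with small support and $\vartheta(0)>0$. Define $\Gamma$ as the density of the image under $\Sigma$ of the vector measure

$$(1-u_w(0),\,u_w(0))\,\vartheta(w)\,dw.$$

Since $\Sigma$ is a submersion, $\Gamma$ is smooth and both components are positive at $s^u$.

A time shift rotates $(w_1,w_2)$ and so preserves $\vartheta$. By uniqueness of the periodic solution, its law under $\vartheta$ is the same at all times. Differentiating in time gives $\int\sum_i\Gamma_iY_i\varphi\,ds=0$ for every smooth $\varphi$, that is, $\mathcal A_0\Gamma=0$. Shrinking the support of $\vartheta$ gives the remaining assertions.

(c) At $s^*$, the fields $Y_2-Y_1$ and $[Y_1,Y_2]$ equal $\mathsf b$ and $-\mathsf M\mathsf b$. They therefore span $E_H$ on a small cube $O$. A function $\varphi\in C_c^\infty(O)$ with zero integral is the divergence of a smooth field compactly supported in $O$. Express this field in terms of the two spanning fields, and use the identity

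$$\operatorname{div}(\psi[Y_1,Y_2])=\operatorname{div}\{\operatorname{div}(\psi Y_2)\,Y_1-\operatorname{div}(\psi Y_1)\,Y_2\}.\qquad\square$$

**Theorem 3.4.** *Assume K1 with $q\ge2$, and let $F=H+\{-a,\dots,a\}$. There is a regular $\gamma$ such that $4|\gamma|^2-2\mathcal A\gamma\le0$ on $\mathcal P$, with strict inequality at every $f$ that is sufficiently close to $f^*$ and positive on $F$. Consequently, the rule (9) dominates.*

**Proof.** *Step 1: three logarithmic coordinates.* Put $\varepsilon=1-\sum_{x\in H}f(x)$, and define $s\in E_H$ by $f_s=f\mathbf 1_H/(1-\varepsilon)$. We work on

$$\mathcal R=\{f:\ f>0\text{ on }F,\ s\in B,\ \varepsilon<\varepsilon_0\}.$$

The number $\varepsilon_0$ is chosen last, and the constants below do not depend on it once it is small.

Fix $x_0\in H$, and let

$$t=\frac1{\#F}\sum_{x\in F\setminus H}\log\frac{f(x_0)}{f(x)}.$$

Each $v^u$ is supported on $F$, equals $1$ on $H$ and sums to zero. So the linear form of $\log f$ that defines $t$ takes the value $1$ on $v^u$. Also, the forms $v\mapsto v(x_0)-v(x)$, $x\in F\setminus H$, separate the points of the span of the $v^u$.

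By Proposition 2.1(ii), we can therefore choose two of the logarithms in the sum, called $y=(y_1,y_2)$, with the following property. If $z=(t,y)=\mathsf C\log f|_F$, then the vectors $\mathsf Cv^u$ span $\mathbb R^3$. By rationality, they still do so when $u$ is restricted to any interval.

On $\mathcal R$, every logarithm in the sum is at least $\log(1/\varepsilon_0)-C$. Hence $t$ is uniformly large when $\varepsilon_0$ is small, and $\theta=y/t$ stays in a fixed compact set.

Put $V_i(s)=\mathsf CD_if_s$. Since $\|f-f_s\|_1=2\varepsilon$, identity (5) and the definition of $Z_i$ give

$$Z_is=Y_i+O(\varepsilon),\qquad Z_iz=V_i+O(\varepsilon),\qquad T_i=\operatorname{div}Y_i+O(\varepsilon).\tag{11}$$

Moreover $Z_i\varepsilon=\sum_{x\notin H}f(x)c_i(x)$, and $-2\le c_i(x)\le\varepsilon-\langle f,D_if\rangle$ for $x\notin H$. As $\langle f,D_if\rangle$ is bounded away from zero on $\mathcal R$,

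$$-2\varepsilon\le Z_i\varepsilon\le-c\,\varepsilon.\tag{12}$$

*Step 2: a field with positive divergence in $\mathbb R^3$.* By Lemma 3.3(b), take $\Gamma^+\ge0$ with compact support $K\subset B$, with $\mathcal A_0\Gamma^+=0$ and both components positive at $s^*$. Choose a cube $O$ as in (c) on which both components are bounded away from zero.

Apply (b) at $u^*$ and at two suitable nearby values. This gives $\Gamma^1,\Gamma^2,\Gamma^3\ge0$, compactly supported in $O$, with $\mathcal A_0\Gamma^k=0$ and $\Gamma^1(s^*)>0$, such that the vectors

$$\bar V^k=\int\sum_i\Gamma_i^kV_i\,ds$$

are linearly independent and have positive first coordinates. Indeed, $\bar V^k$ can be made arbitrarily close to a positive multiple of the corresponding $\mathsf Cv^u$.

Rescale the $\Gamma^k$ so that these first coordinates equal $1$. After subtracting constant multiples of $t$ from $y_1$ and $y_2$, we may also assume $\sum_k\bar V^k=(3,0,0)$. There is then $r>0$ such that, for $\|b\|\le r$,

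$$(1,b)=\sum_k\lambda_k(b)\bar V^k,\qquad\lambda_k\text{ affine},\qquad\lambda_k(b)\ge1/6.$$

Define

$$b(\theta)=\frac{\theta}{\sqrt{1+\|\theta\|^2/r^2}},\qquad\psi_k(z)=t^{-1}e^{-m\|\theta\|^2}\lambda_k(b(\theta)).$$

Each $\psi_k$ is homogeneous of degree $-1$, and differentiation gives

$$\sum_k\bar V^k\cdot\nabla\psi_k=t^{-2}e^{-m\|\theta\|^2}\{\operatorname{div}b-1+2m\,\theta\cdot(\theta-b)\}.\tag{13}$$

We have $\operatorname{div}b(0)=2$, and $\theta\cdot(\theta-b)>0$ for $\theta\ne0$. For a large fixed $m$, expression (13) is thus at least $ct^{-2}$ on the compact range of $\theta$.

*Step 3: correctors.* Let $\rho=|\Gamma^1|/\int|\Gamma^1|\,ds$. By Lemma 3.3(c), for $k,l\in\{1,2,3\}$ there is $\Psi^{kl}\in C_c^\infty(O)^2$ with

$$\mathcal A_0\Psi^{kl}=\rho\,\bar V_l^k-\sum_i\Gamma_i^kV_{i,l}.$$

Set

$$\gamma^{(0)}=\sum_k\psi_k\Gamma^k+\sum_{k,l}(\partial_l\psi_k)\Psi^{kl}+C_0t^{-2}\Gamma^+,$$

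with $C_0$ so large that the last two terms have a nonnegative sum.

For smooth $\psi(z)$ and $\Gamma(s)$, (11) gives

$$\mathcal A(\psi\Gamma)=\psi\,\mathcal A_0\Gamma+\nabla\psi\cdot\sum_i\Gamma_iV_i+O\{\varepsilon(|\psi|+\|\nabla\psi\|)\},$$

and the error vanishes off the support of $\Gamma$. In $\mathcal A\gamma^{(0)}$, the main terms of order $t^{-1}$ vanish. Those of order $t^{-2}$ add up to $\rho$ times (13). Therefore

$$\mathcal A\gamma^{(0)}\ge c\rho(s)t^{-2}-C(t^{-3}+\varepsilon t^{-1})\mathbf 1_K(s).\tag{14}$$

*Step 4: moving the errors towards $s^*$.* Fix $B'=\{Q<r_0\}$, with $0<r_0<1$, on which $\rho$ is bounded away from zero. For $\nu\in(0,1]$ and an integer $N\ge2$, put

$$\omega=\nu t^{-2}+\varepsilon t^{-1},\qquad\Lambda=(1-Q)_+^N.$$

By (11) and (12), $|Z_i\omega|\le C\omega$. Lemma 3.3(a) then gives

$$\mathcal A(\omega\Lambda\mu)\ge\omega\Lambda\Big\{N\,\frac{cQ-C\varepsilon}{1-Q}-C\Big\},$$

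with constants independent of $\nu$ and $N$. Fix $N$ so large that, for small $\varepsilon_0$, the expression in braces is at least $1$ on $B\setminus B'$. On $B'$ it is bounded below.

If $t\ge1/\nu$, the error in (14) is at most $C\omega\Lambda$, because $\Lambda$ is bounded away from zero on $K$. For a large constant $C_1$, the function $\gamma^{(1)}=\gamma^{(0)}+C_1\omega\Lambda\mu$ therefore satisfies

$$\mathcal A\gamma^{(1)}\ge\omega\Lambda+(c_2t^{-2}-C_2\omega)\mathbf 1_{B'}.$$

The positive constants $C_1,c_2,C_2$ do not depend on $\nu$. Now fix $\nu=\min(1,c_2/C_2)$, and take $\varepsilon_0$ small enough that $t\ge1/\nu$ on $\mathcal R$. Then $\gamma^{(1)}\ge0$ and

$$\mathcal A\gamma^{(1)}\ge\nu\Lambda t^{-2}-C_2\varepsilon t^{-1}\mathbf 1_{B'},\qquad ct^{-1}\mathbf 1_{B'}\le|\gamma^{(1)}|\le C\Lambda t^{-1}.\tag{15}$$

*Step 5: cutting off.* Let $\chi=(1-\varepsilon/\varepsilon_0)_+^2$. By (12), $Z_i\chi\ge c(\varepsilon/\varepsilon_0)\chi$ on $\mathcal R$. With (15), this gives

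$$\mathcal A(\chi\gamma^{(1)})\ge\chi\big\{\nu\Lambda t^{-2}+(c/\varepsilon_0-C_2)\,\varepsilon t^{-1}\mathbf 1_{B'}\big\}\ge\nu\chi\Lambda t^{-2}$$

once $\varepsilon_0$ is small. Fix such an $\varepsilon_0$.

Define $\gamma=\kappa\chi\gamma^{(1)}$ on $\mathcal R$, and $\gamma=0$ elsewhere. For a small constant $\kappa>0$,

$$4|\gamma|^2-2\mathcal A\gamma\le(C\kappa^2-2\kappa\nu)\chi\Lambda t^{-2}<0\quad\text{on }\mathcal R.$$

The function $\gamma$ depends only on $f|_F$. It vanishes with its first derivatives on $\{Q=1\}$ and on $\{\varepsilon=\varepsilon_0\}$. On $\mathcal R$, the coordinates in $H$ are bounded away from zero. If a coordinate in $F\setminus H$ tends to zero, then $t\to\infty$, while $\gamma$ and all the $\gamma^x$ are $O(1/t)$.

Thus $\gamma$ is regular, and both $\gamma$ and $\mathcal A\gamma$ vanish outside the nonempty open set $\mathcal R$. Proposition 3.2 completes the proof. $\square$

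## 4. Illustrations

### 4.1. Symmetric triangular kernels

The simulations in [14] use one bandwidth and a fixed arm $a\in\{2,3,4\}$. By Theorem 3.1, no selector dominates in this setting, including cross-validation and the plug-in formula. A rule with $L=0$ must even satisfy $\int\mathbb E\|S_n\|^2d\pi\to0$. Consequently, any rule for which $n\widehat h$ has a positive limit in probability at every nondegenerate finitely supported $f$ has $L>0$.

The conclusion changes if the rule may also choose between two different arms. Let $p_1,p_2$ be their directions, and take $\gamma$ from Theorem 3.4. Given the sample, choose arm $i$ with probability $\widehat\gamma_i/|\widehat\gamma|$, and use the bandwidth $|\widehat\gamma|/(nA_i)$. Do not smooth if $\widehat\gamma=0$.

Up to $O(1/n)$, the conditional mean of $S_n$ is the same as for (9), and $\|S_n\|\le2|\widehat\gamma|$. The proof of Proposition 3.2 gives $\Delta_n\le4|\gamma|^2-2\mathcal A\gamma+o(1)$ uniformly. This randomized rule therefore dominates.

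### 4.2. Generalized triangular kernels

Theorem 3.4 applies to all arms $a_1,a_2\ge1$, including the pair $(1,2)$ used for the football data in [14]. It applies even to the three-point kernel $a_1=a_2=1$. In that case $H=\{0,1,4\}$, $\alpha=u$ and $\alpha'=1-u$, and both quantities in (3) are nonzero at $u^*=1/3$. The two bandwidths can thus be chosen so that, at order $n^{-2}$, the estimator loses nowhere and gains at every positive p.m.f. close to

$$f^*=(12\,\delta_0+15\,\delta_1+7\,\delta_4)/34.$$

This is an existence result. The constants are not optimized, and we make no claim about the size of the gain in moderate samples.
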